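# A Short Proof of the Differentiability of Infinite-Width Discriminators

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Franceschi et al. (2022) on the existence, uniqueness and differentiability of infinite-width GAN discriminators. Gaussian interpolation handles smooth activations. For non-smooth ones, we observe that two pre-activations sharing a bias either have a joint density or coincide up to a fixed factor, and that Gaussian expectations are analytic in both cases. One induction then covers dense, convolutional and residual networks, under weaker assumptions than the original ones. One case of the published statement is false: with a Gaussian initialization, a ReLU discriminator can be smooth on no open set. We prove this, and replace that case by a necessary and sufficient condition on the initialization.

## 1 Introduction

In a Generative Adversarial Network (GAN; Goodfellow et al., 2014), the generator learns from the spatial gradient of the discriminator. The discriminator's loss sees only finitely many points, so it cannot determine this gradient. Franceschi et al. (2022) resolve the difficulty by training the discriminator through its Neural Tangent Kernel (NTK; Jacot et al., 2018). Their main result has two parts. The trained discriminator exists and is unique (their Theorem 1). It is smooth everywhere for smooth activations, and almost everywhere for networks with bias (their Theorem 2).

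Most of the work lies in the second part. For smooth activations, their proof constructs smooth Gaussian sample paths at every layer, expands derivatives with a multivariate Faà di Bruno formula, and bounds moments of suprema of Gaussian processes. For non-smooth ones, it establishes the invertibility of covariance matrices by a three-part induction. This induction is specific to dense networks and needs an injectivity hypothesis on the activation.

We remove these steps by treating a layer as a function of a $2\times2$ covariance matrix. Two short lemmas show that this function preserves smoothness in the first case and almost-everywhere analyticity in the second. We never need to decide whether the covariance is singular, which is why all architectures can be treated together. Sample paths appear once, for the initialization, and a Fourier series suffices there.

The almost-everywhere claim cannot be proved for Gaussian initializations, because it fails for them (Proposition 1). We prove it for exactly the initializations for which it is true, and we prove all other claims of the two theorems in full. For Gaussian initializations, we show in addition that first derivatives still exist almost everywhere (Proposition 3).

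## 2 Related Work

**Regularity of neural kernels.** We use the kernel recursions of Jacot et al. (2018), Arora et al. (2019) and Huang et al. (2020), as do Franceschi et al. (2022). To our knowledge, the proof of the latter is the only previous one at this level of generality. We keep from it the decomposition of the discriminator into its initialization and a kernel term, and the induction over layers. The reduction of training to the outputs on the training set is standard (Jacot et al., 2018; Lee et al., 2019). For dense networks on the sphere, the kernels depend on a single variable, and finer results follow from dual activations (Daniely et al., 2016; Holzmüller & Schölpple, 2026).

**Gaussian expectations.** Differentiation with respect to a covariance goes back to Price (1958). Voigtlaender (2017) proves smoothness on positive definite covariances for very general integrands. Our Lemma 1 is an application of the classical Gaussian interpolation formula (see Vershynin, 2018, Section 7.2), which also holds at singular covariances. Zero sets of analytic functions are a familiar source of genericity results for neural networks (e.g., Nguyen & Hein, 2017). The step we have not found elsewhere is Lemma 2, which combines analyticity with the shared bias.

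**Sample paths.** It is known that a centered Gaussian process has smooth paths exactly when its covariance is smooth (see Da Costa et al., 2023). We include a proof of the direction we need. For dense networks on the sphere, Holzmüller & Schölpple (2026) determine the finite path smoothness caused by activations such as ReLU, and Di Lillo et al. (2025) prove that ReLU paths are $C^1$. The phenomena behind Propositions 1 and 3 are therefore known. We give direct proofs in the present setting.

## 3 Limits of the Existing Analysis

This section recalls the training model and identifies the case in which the published statement fails. Throughout, *smooth* means $C^\infty$, *analytic* means real analytic, and a set has *full measure* if its complement is Lebesgue-null.

### 3.1 Discriminator Training

Let $\Omega\subseteq\mathbb R^n$ be closed and convex. Let $\hat\alpha$ and $\hat\beta$ be the generated and target distributions on $\Omega$, and let $\hat\gamma=\frac12(\hat\alpha+\hat\beta)$. The discriminator maximizes
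$$\mathcal L(f)=\mathbb E_{\hat\alpha}[a\circ f]-\mathbb E_{\hat\beta}[b\circ f].$$

**Assumption 1 (Finite training set).** The support of $\hat\gamma$ is a finite set $\{x_1,\dots,x_N\}$.

**Assumption 2 (Kernel).** The Borel kernel $k$ is symmetric, positive semi-definite and square-integrable on $\Omega^2$.

**Assumption 3 (Loss regularity).** The derivatives $a'$ and $b'$ exist and are Lipschitz on $\mathbb R$.

Write $\alpha_i,\beta_i,\gamma_i$ for the masses of the three measures at $x_i$, and set $r_i=\alpha_ia'-\beta_ib'$. The gradient $\nabla^{\hat\gamma}\mathcal L(f)$ in $L^2(\hat\gamma)$ takes the value $r_i(f(x_i))/\gamma_i$ at $x_i$. The kernel integral operator is $\mathcal T_{k,\hat\gamma}(h)=\sum_i\gamma_ih(x_i)k(\cdot,x_i)$. The training equation, understood at every point of $\Omega$, is thus
$$\partial_tf_t=\mathcal T_{k,\hat\gamma}\big(\nabla^{\hat\gamma}\mathcal L(f_t)\big)=\sum_{i=1}^Nr_i\big(f_t(x_i)\big)\,k(\cdot,x_i).\tag{1}$$

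### 3.2 The Necessity of Distinguishing Initializations

Franceschi et al. (2022) use two initializations. The *null* one, $f_0=0$, comes from the antisymmetric scheme of Zhang et al. (2020) and is used in their infinite-width experiments. The *Gaussian* one, $f_0\sim\mathcal{GP}(0,k_{\mathrm c})$ with $k_{\mathrm c}$ the conjugate kernel of the network, is used in the proof of their Theorem 2. For ReLU networks with bias, that theorem asserts that $f_t$ is smooth on an open set of full measure. The following counterexample is proved in Appendix A.3.

**Proposition 1 (Rough initialization).** *Consider a ReLU network on $\Omega=\mathbb R$ with one hidden layer and unit weight and bias scales, and let $f_0\sim\mathcal{GP}(0,k_{\mathrm c})$. Under Assumptions 1 and 3, almost surely, no $f_t$ is $C^2$ on any non-empty open interval.*

The gap is in the last step of the original proof. Smooth paths on an open set $V$ require $k_{\mathrm c}$ to be smooth on $V\times V$, diagonal included. The preceding lemmas only give smoothness away from the diagonal.

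## 4 Regularity Analysis of the Discriminator

We specify the architectures in Section 4.1, solve Equation (1) in Section 4.2, and state the differentiability theorem in Section 4.3.

### 4.1 Modeling Architectures in the Infinite-Width Limit

A network is a finite sequence of nodes. Each node has a finite set $P$ of spatial positions, which is a singleton for dense layers. Given two inputs $x,y\in\mathbb R^n$, a node carries a covariance matrix $C$ and a tangent matrix $\Theta$. Both are indexed by $\{1,2\}\times P$, where $1$ refers to $x$ and $2$ to $y$.

At the input node, $\Theta=0$ and $C$ is the normalized Gram matrix of the pixels of $x$ and $y$, seen as vectors of channels. Its entries are polynomials in $(x,y)$. For a function $\psi$ applied coordinatewise, define
$$\mathcal K_\psi(C)=\mathbb E_{Z\sim\mathcal N(0,C)}\big[\psi(Z)\psi(Z)^\top\big].$$
Every later node is obtained from earlier ones by one of four rules.

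| Node | New covariance $C'$ | New tangent matrix $\Theta'$ |
|---|---|---|
| Linear | $\sum_sM_sCM_s^\top+\sigma^2\mathbf 1\mathbf 1^\top$ | $\sum_sM_s\Theta M_s^\top+C'$ |
| Average pooling | $MCM^\top$ | $M\Theta M^\top$ |
| Residual sum | $C_1+C_2$ | $\Theta_1+\Theta_2$ |
| Activation $\phi$ | $\mathcal K_\phi(C)$ | $\mathcal K_{\phi'}(C)\odot\Theta$ |

Here $\odot$ is the entrywise product and $\sigma\ge0$ is the bias scale of the layer. The finitely many matrices $M_s$ and $M$ are constant, and act on positions in the same way for both inputs. A pooling matrix $M$ has non-negative entries and no zero row. A convolution has one scaled shift $M_s$ per filter offset, and a dense layer after flattening has one $M_s$ per incoming position. For an untrained linear layer, the term $C'$ is omitted from $\Theta'$.

Activations are applied to *pre-activations*: linear nodes, and poolings or sums of pre-activations. The last node is linear and has one position. The off-diagonal entries of its two matrices are the conjugate kernel $k_{\mathrm c}(x,y)$ and the NTK $k(x,y)$. These rules contain the dense, convolutional and residual recursions cited in Section 2.

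**Assumption 4 (Architecture).** The kernels $k$ and $k_{\mathrm c}$ are obtained as above. Each activation $\phi$ is differentiable outside a finite set, on which we put $\phi'=0$. Both $\phi$ and $\phi'$ are polynomially bounded.

**Assumption 5 (Smooth activations).** Each activation is smooth, and each of its derivatives is polynomially bounded.

**Assumption 6 (Bias).** Every linear node has $\sigma>0$.

**Remark 1 (Comparison of assumptions).** These assumptions follow from their counterparts in Franceschi et al. (2022, Appendix A.1). Those also require $\phi$ to be piecewise smooth, with derivatives of at most linear growth. In the case with bias, they further require $\mathbb E_{\varepsilon\sim\mathcal N(0,1)}\,\phi(s\varepsilon)^2$ to be injective in the scale $s$. This must be read for $s\ge0$, since the expression is even, and ReLU satisfies it.

### 4.2 Existence, Uniqueness and Form of the Solution

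The right-hand side of Equation (1) depends on $f_t$ through $N$ numbers only. This gives the first result, proved in Appendix A.1.

**Theorem 1 (Solution of the training equation).** *Under Assumptions 1 and 3, Equation (1) has a unique solution on $\mathbb R_+$ for every $f_0\colon\Omega\to\mathbb R$. It satisfies*
$$f_t-f_0=\int_0^t\mathcal T_{k,\hat\gamma}\big(\nabla^{\hat\gamma}\mathcal L(f_s)\big)\,\mathrm ds=\mathcal T_{k,\hat\gamma}\Big(\int_0^t\nabla^{\hat\gamma}\mathcal L(f_s)\,\mathrm ds\Big).\tag{2}$$
*In particular, $f_t-f_0$ is a linear combination of the functions $k(\cdot,x_i)$. If Assumption 2 holds and $f_0\in L^2(\Omega)$, then $t\mapsto f_t$ is a $C^1$ curve in $L^2(\Omega)$.*

### 4.3 Differentiability of the Kernels and of the Trained Network

Neural kernels are defined on all of $\mathbb R^n$. We therefore state the next results there, and they restrict to any $\Omega$. Both are proved in Appendix A.2.

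**Proposition 2 (Differentiability of $k$).** *Let Assumption 4 hold.*

1. *Under Assumption 5, $k$ and $k_{\mathrm c}$ are smooth on $\mathbb R^n\times\mathbb R^n$.*
2. *Under Assumption 6, for every $y$, $k(\cdot,y)$ and $k_{\mathrm c}(\cdot,y)$ are analytic on an open set of full measure.*

**Theorem 2 (Differentiability of $f_t$).** *Let Assumptions 1, 3 and 4 hold, and let $f_t$ solve Equation (1).*

1. *Under Assumption 5, all $f_t$ are smooth on $\mathbb R^n$ whenever $f_0$ is. This includes the null initialization and the Gaussian one, which has a version with smooth paths.*
2. *Under Assumption 6, there is an open set of full measure, independent of $t$ and $f_0$, on which $f_t-f_0$ is analytic. Hence $f_t$ is smooth on an open set of full measure if and only if $f_0$ is. This includes the null initialization.*

**Remark 2 (Alternating optimization).** In both cases, the property obtained for $f_t$ is the one required of $f_0$. It therefore persists through any finite number of generator updates, even though the training set changes.

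## 5 Study of Gaussian Initializations with Non-Smooth Activations

Proposition 1 excludes almost-everywhere smoothness for Gaussian ReLU initializations. First derivatives, which are the ones a generator uses, still exist almost everywhere. The following complement is proved in Appendix A.3 and is not needed for Theorems 1 and 2.

**Proposition 3 (First derivatives).** *Under Assumption 4 with continuous activations, $f_0\sim\mathcal{GP}(0,k_{\mathrm c})$ has a continuous version that is almost surely differentiable almost everywhere. If Assumptions 1, 3 and 6 also hold, then almost surely every $f_t$ is differentiable almost everywhere.*

## 6 Conclusion

The regularity of infinite-width kernels follows from two stability properties of bivariate Gaussian expectations. They give the theorem of Franceschi et al. (2022) for dense, convolutional and residual networks through one induction. For non-smooth activations with bias, training adds a term that is analytic almost everywhere, so almost-everywhere smoothness is decided by the initialization alone.

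# Appendix

## A Proofs of the Results

Appendix A.1 proves Theorem 1, and Appendix A.2 proves Proposition 2 and Theorem 2. Appendix A.3 contains the counterexample and its complement.

### A.1 On the Solutions of Equation (1)

**Proof of Theorem 1.** The system in $\mathbb R^N$
$$\dot u_j=\sum_ik(x_j,x_i)\,r_i(u_i),\qquad u_j(0)=f_0(x_j),$$
has a globally Lipschitz right-hand side. By the Cauchy–Lipschitz theorem, it has a unique solution on $\mathbb R_+$. Set
$$f_t=f_0+\sum_i\Big(\int_0^tr_i(u_i(s))\,\mathrm ds\Big)k(\cdot,x_i).\tag{3}$$
Then $f_t(x_j)=u_j(t)$, so $f_t$ solves Equation (1). Conversely, the values of any solution at the $x_j$ solve the system, and integrating Equation (1) gives Equation (3). Both expressions in Equation (2) equal the finite sum in Equation (3). Its coefficients are $C^1$ in $t$, and $k(\cdot,x_i)\in L^2(\Omega)$ under Assumption 2, which gives the last claim. ∎

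**Remark 3 (Sections of $k$).** Franceschi et al. (2022) use without proof that $h=k(\cdot,z)$ is in $L^2(\Omega)$ for *every* $z$. To check this, let $B=\{x\in\Omega:\|x\|\le R,\ k(x,x)\le R\}$, so that $h$ is bounded on $B$ and $k$ on $B^2$. If $B$ is not null, draw $X_1,\dots,X_m$ independently and uniformly in $B$. The Cauchy–Schwarz inequality for $k$ gives
$$\Big(\sum_jh(X_j)^2\Big)^2\le k(z,z)\sum_{j,l}h(X_j)h(X_l)k(X_j,X_l).$$
Take expectations, divide by $m^2$ and let $m\to\infty$:
$$\Big(\int_Bh^2\Big)^2\le k(z,z)\iint_{B^2}h(x)h(y)k(x,y)\,\mathrm dx\,\mathrm dy\le k(z,z)\,\|k\|_{L^2}\int_Bh^2.$$
Letting $R\to\infty$ yields $\|h\|_{L^2}^2\le k(z,z)\|k\|_{L^2}$.

### A.2 Differentiability of Infinite-Width Networks

For a polynomially bounded Borel function $F$ on $\mathbb R^d$ and a positive semi-definite $d\times d$ matrix $S$, write
$$G_F(S)=\mathbb E_{Z\sim\mathcal N(0,S)}F(Z).$$

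#### A.2.1 Gaussian Expectations Preserve Regularity

In the next two lemmas, $\Sigma$ is a map from a Euclidean space to the positive semi-definite $2\times2$ matrices.

**Lemma 1 (Smooth integrands).** *Let $\mathcal F$ be the set of smooth functions on $\mathbb R^2$ whose derivatives of every order $\ge0$ are polynomially bounded. If $\Sigma$ is smooth and $F\in\mathcal F$, then $G_F\circ\Sigma$ is smooth.*

*Proof.* Let $X\sim\mathcal N(0,A)$ and $Y\sim\mathcal N(0,B)$ be independent, and put $Z_s=\sqrt{1-s}\,X+\sqrt s\,Y$. Gaussian integration by parts states that $\mathbb E[X_iH(X)]=\sum_jA_{ij}\,\mathbb E\,\partial_jH(X)$ for $H\in\mathcal F$. It holds for singular $A$ too, as one sees by writing $X$ as $A^{1/2}$ times a standard Gaussian vector. Hence, for $0<s<1$,
$$\frac{\mathrm d}{\mathrm ds}\mathbb EF(Z_s)=\frac12\sum_i\mathbb E\Big[\Big(\frac{Y_i}{\sqrt s}-\frac{X_i}{\sqrt{1-s}}\Big)\partial_iF(Z_s)\Big]=\frac12\sum_{i,j}(B-A)_{ij}\,\mathbb E\,\partial_i\partial_jF(Z_s).$$
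Since $\mathbb EF(Z_s)$ is continuous on $[0,1]$, integration gives
$$G_F(B)-G_F(A)=\frac12\sum_{i,j}(B-A)_{ij}\int_0^1G_{\partial_i\partial_jF}\big((1-s)A+sB\big)\,\mathrm ds.\tag{4}$$
The integrals are bounded for bounded $A$ and $B$, so $G_F$ is continuous for every $F\in\mathcal F$. Now take $A=\Sigma(x)$ and $B=\Sigma(x+he_l)$ in Equation (4), divide by $h$ and let $h\to0$:
$$\partial_l(G_F\circ\Sigma)=\frac12\sum_{i,j}(\partial_l\Sigma_{ij})\,\big(G_{\partial_i\partial_jF}\circ\Sigma\big).$$
Thus, if all the functions $G_F\circ\Sigma$ with $F\in\mathcal F$ are $C^q$, they are all $C^{q+1}$. They are continuous, hence smooth. ∎

Let $\mathcal A$ be the algebra of functions on $\mathbb R^n$ that are analytic on some open set of full measure. We use the classical fact that an analytic function on a connected open set either vanishes identically or has a null zero set (Mityagin, 2015).

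**Lemma 2 (Arbitrary integrands with bias).** *Suppose that the entries of $\Sigma$ are in $\mathcal A$, and that $\Sigma(x)\succeq vv^\top$ for all $x$, with a fixed $v\in(0,\infty)^2$. Then $G_F\circ\Sigma\in\mathcal A$ for every polynomially bounded Borel function $F$.*

*Proof.* In any dimension $d$, $G_F$ is analytic on positive definite matrices. Indeed,
$$G_F(S)=\frac{I(S^{-1})}{\sqrt{(2\pi)^d\det S}},\qquad I(Q)=\int F(z)\,\mathrm e^{-z^\top Qz/2}\,\mathrm dz.$$
On complex symmetric matrices with $\operatorname{Re}Q\succ0$, the integrand is holomorphic in $Q$ and locally dominated by some $|F(z)|\mathrm e^{-\varepsilon\|z\|^2}$. So $I$ is holomorphic there.

Rescaling both coordinates, and $F$ with them, we may assume $v=(1,1)$. For $Z\sim\mathcal N(0,\Sigma(x))$, put
$$\delta(x)=\operatorname{Var}(Z_1-Z_2)=\Sigma_{11}(x)+\Sigma_{22}(x)-2\Sigma_{12}(x).$$
A null vector of $\Sigma(x)$ is orthogonal to $v$, so it is a multiple of $(1,-1)$. Hence $\Sigma(x)$ is positive definite wherever $\delta(x)>0$.

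Let $U$ be an open set of full measure on which $\Sigma$ is analytic, and let $V$ be one of its countably many connected components.

- If $\delta\equiv0$ on $V$, then $Z_1=Z_2$ almost surely. Thus $G_F\circ\Sigma=G_{\tilde F}\circ\Sigma_{11}$ on $V$, where $\tilde F(z)=F(z,z)$. This function is analytic on $V$ because $\Sigma_{11}\ge1$.
- Otherwise, the open set $V\cap\{\delta>0\}$ differs from $V$ by a null set. On it, $\Sigma$ is positive definite, so $G_F\circ\Sigma$ is analytic.

Taking the union over all components concludes the proof. ∎

#### A.2.2 Differentiability of Kernels, Initializations and Discriminators

**Proof of Proposition 2.** In case 1, let $\mathcal R$ be the algebra of smooth functions of $(x,y)$. In case 2, fix $y$ and let $\mathcal R=\mathcal A$, an algebra of functions of $x$. We show by induction over the nodes that all entries of $C$ and $\Theta$ are in $\mathcal R$.

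The input entries are polynomials. The four rules keep $C$ positive semi-definite. They only involve sums, products, constants, and the entries
$$\mathcal K_\psi(C)_{ij}=G_F\begin{pmatrix}C_{ii}&C_{ij}\\C_{ij}&C_{jj}\end{pmatrix},\qquad F(z)=\psi(z_1)\psi(z_2),\quad\psi\in\{\phi,\phi'\}.$$
In case 1, these entries are in $\mathcal R$ by Lemma 1.

In case 2, every pre-activation satisfies $C\succeq ww^\top$ for a constant vector $w$ with positive entries. Indeed, $w=\sigma\mathbf 1$ works at a linear node, pooling replaces $w$ by $Mw$, and a sum only adds a positive semi-definite matrix. Lemma 2 therefore applies with $v=(w_i,w_j)$. ∎

It remains to treat the Gaussian initialization.

**Lemma 3 (Smooth paths).** *A centered Gaussian process $f$ on $\mathbb R^n$ with smooth covariance $K$ has a version with smooth paths.*

*Proof.* Fix a ball, and a smooth cutoff $\chi$ equal to $1$ on it and supported in the interior of a cube. After rescaling, identify this cube with the torus $(\mathbb R/2\pi\mathbb Z)^n$. Then $g=\chi f$ is a continuous map from the torus to $L^2(\mathbb P)$. Its Fourier coefficients $\xi_m\in L^2(\mathbb P)$ satisfy
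$$\mathbb E|\xi_m|^2=(2\pi)^{-2n}\iint\chi(x)\chi(y)K(x,y)\,\mathrm e^{-\mathrm im\cdot(x-y)}\,\mathrm dx\,\mathrm dy.$$
These are Fourier coefficients of a smooth function, so they decay faster than any power of $\|m\|$. Hence, for every $q\in\mathbb N$,
$$\mathbb E\sum_m(1+\|m\|)^q|\xi_m|\le\sum_m(1+\|m\|)^q\|\xi_m\|_{L^2(\mathbb P)}<\infty.$$
The series $\tilde g(x)=\sum_m\xi_m\mathrm e^{\mathrm im\cdot x}$ is therefore almost surely smooth.

It also converges in $L^2(\mathbb P)$, uniformly in $x$, to a continuous map with the same Fourier coefficients as $g$. Pairing with elements of $L^2(\mathbb P)$ and using uniqueness of Fourier coefficients, we get $\tilde g(x)=g(x)$ almost surely for each $x$. This gives a smooth version of $f$ on the ball. The versions on centered balls of radii $1,2,\dots$ almost surely agree at common rational points, so they glue together. ∎

**Proof of Theorem 2.** By Theorem 1, $f_t-f_0$ is a linear combination of the functions $k(\cdot,x_i)$. Under Assumption 5, these are smooth by Proposition 2. So is $k_{\mathrm c}$, and Lemma 3 gives a smooth version of the Gaussian initialization. Under Assumption 6, each $k(\cdot,x_i)$ is analytic on an open set $U_i$ of full measure. Hence $f_t-f_0$ is analytic on $U_1\cap\dots\cap U_N$, which is open and of full measure. ∎

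### A.3 Gaussian Initializations with Non-Smooth Activations

**Proof of Proposition 1.** Here $k_{\mathrm c}(x,y)=1+\mathbb E[(wx+w')_+(wy+w')_+]$, where $w$ and $w'$ are independent standard Gaussians. Fix $x$ and let $\Delta_h=f_0(x+h)-2f_0(x)+f_0(x-h)$ for $0<h\le1$. The identity $(u+s)_+-2u_++(u-s)_+=(|s|-|u|)_+$ gives
$$\operatorname{Var}\Delta_h=\mathbb E\big[(|w|h-|wx+w'|)_+^2\big]\ge\frac{h^2}4\,\mathbb P\Big(1\le w\le2,\ |wx+w'|\le\frac h2\Big)\ge c_xh^3$$
for some $c_x>0$. The centered Gaussian variables $D_j=j^2\Delta_{1/j}$ thus have variances tending to infinity. For every $R$,
$$\mathbb P\Big(\sup_j|D_j|\le R\Big)\le\inf_j\mathbb P(|D_j|\le R)=0.$$
So, almost surely, the second difference quotients of $f_0$ are unbounded at every rational $x$, and $f_0$ is $C^2$ on no interval. By Theorem 2, all $f_t-f_0$ are analytic on a dense open set. If some $f_t$ were $C^2$ on an interval, $f_0$ would be $C^2$ on a subinterval. ∎

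**Proof of Proposition 3.** Let $x$ and $y$ range over a bounded set. At a node with covariance $C$, take $Z\sim\mathcal N(0,C)$ and put $\delta_p=\mathbb E(Z_{1,p}-Z_{2,p})^2$ for each position $p$. All entries of $C$ are bounded, by induction and the polynomial growth of $\phi$.

We claim that $\delta_p=O(\|x-y\|^2)$ at every node. This holds at the input. It is preserved by linear, pooling and sum nodes, since the bias cancels in the difference. A continuous activation satisfies $|\phi(u)-\phi(u')|\le\lambda(1+|u|+|u'|)^q|u-u'|$ for some $\lambda$ and $q$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big(\phi(Z_{1,p})-\phi(Z_{2,p})\big)^2=O\Big(\sqrt{\mathbb E(Z_{1,p}-Z_{2,p})^4}\Big)=O(\delta_p),$$
which proves the claim.

Take $\rho=n+1$. Since $f_0$ is Gaussian, $\mathbb E|f_0(x)-f_0(y)|^\rho=O(\|x-y\|^\rho)$ on bounded sets. The exponent on the right exceeds $n$, so Kolmogorov's criterion gives a continuous version (Kallenberg, 2002, Theorem 3.23). For any open ball $B$, Fatou's lemma gives, almost surely,
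$$\liminf_{j\to\infty}\sum_{l=1}^n\big\|j\big(f_0(\cdot+e_l/j)-f_0\big)\big\|_{L^\rho(B)}^\rho<\infty.$$
Along a subsequence, these difference quotients converge weakly in $L^\rho(B)$, and their limits are weak derivatives of $f_0$. Thus $f_0\in W^{1,\rho}(B)$.

A continuous function in $W^{1,\rho}(B)$ with $\rho>n$ is differentiable almost everywhere (Evans, 2010, Section 5.8.3). Countably many balls cover $\mathbb R^n$, which proves the statement for $f_0$. The statement for $f_t$ then follows from Theorem 2. ∎
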